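\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\begin{center}
{\large\bfseries ZUBOV'S METHOD WITH DEGENERATE COSTS\\
AND STATE DEPENDENT NOISE:\\
THE RANKS THAT GUARANTEE UNIQUENESS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent{\bfseries Abstract.}
Malisoff extended Zubov's method to degenerate costs, assuming that all trajectories of finite cost approach the origin. The Zubov equation then has only one bounded, possibly discontinuous, viscosity solution that is null and continuous at the origin. We determine how far this extends to systems on $\R^N$ with state dependent noise. We assume that the data are bounded and Lipschitz, that the perturbations do not enter the noise, and that the origin is locally exponentially stable in probability. If the rank of the noise coefficient off the origin is confined to a set $\cM$, then uniqueness holds for all such systems exactly when $\cM=\{0\}$ or $\cM\subseteq\{N-1,N\}$. We also construct a smooth planar system whose trajectories all approach the origin almost surely, and a cost for which there are infinitely many such solutions, none of them continuous.\par}

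\section{Introduction}

Zubov's method \cite{Z} describes a domain of attraction as a sublevel set of the solution of a partial differential equation. Camilli, Gr\"une, and Wirth \cite{CGW} developed it for systems $\dot x=f(x,a)$ with perturbations $a$ in a compact set $A$. Their equation contains a cost $g$, which must be bounded away from zero outside a neighborhood of the origin. Malisoff \cite[Corollary 4.6]{M} replaced this bound by {\em quasi-stability}, the requirement that every trajectory of finite total cost approach the origin. Under mild further assumptions, he obtained uniqueness among bounded discontinuous viscosity solutions, continuity of the solution $v$, and the formula $\cD_o=v^{-1}([0,1))$ for the robust domain of attraction. The sets $f(x,A)$ need not be convex, because quasi-stability passes from ordinary to relaxed controls \cite[Proposition A.1]{M}. This step uses the infinite time relaxation theorem of Ingalls, Sontag, and Wang \cite{ISW}.

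For costs with a positive lower bound, versions of Zubov's method are also available for diffusions (cf.\ \cite{CCGW,CG,CL,GP}). One may therefore ask whether quasi-stability can replace the lower bound for
\begin{equation}\label{sde}
dX_t=f(X_t,a_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_t\in\R^N .
\end{equation}
Setting $\cL^aw=f(x,a)\cdot Dw+\frac12\operatorname{tr}(\sigma\sigma^\top D^2w)$, the Zubov equation becomes
\begin{equation}\label{zub}
\inf_{a\in A}\{-\cL^aw(x)-g(x,a)+g(x,a)w(x)\}=0,\qquad x\in\R^N .
\end{equation}
We call a bounded discontinuous viscosity solution of (\ref{zub}) {\bfseries admissible} if it is null and continuous at the origin. The next example shows that quasi-stability does not always make the admissible solution unique. Throughout,
\[
\rho(z):=|z|^2/(1+|z|^2)
\]
for $z$ in any Euclidean space, and $\tanh$ acts componentwise. We also fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$.

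\begin{example}\label{ex1}
Let $N\ge3$, $m\in\{N-1,N\}$, $A=\{-1,1\}$, and $\bar x=(3,0,\dots,0)$. With $\zeta=x-\bar x$ and $\varphi=\psi(1-|\zeta|)$, set
\begin{gather*}
f(x,a)=\varphi\,(a,\zeta_2,\dots,\zeta_N)-(1-\varphi)\tanh x,\\
g(x)=\rho(x)\rho(\zeta),\qquad \sigma(x)=g(x)\operatorname{diag}(m-N+1,1,\dots,1).
\end{gather*}
We show in \S\ref{classif} that this system is quasi-stable and that (\ref{zub}) has infinitely many admissible solutions. When $m=N$, the matrix $\sigma(x)$ is invertible except at $0$ and $\bar x$.
\end{example}

Thus, a single degenerate point can destroy uniqueness, although uniqueness holds when $\sigma$ vanishes everywhere. This note explains which degeneracies are harmless. Our standing assumptions are that the data are bounded and Lipschitz, that $\sigma$ does not depend on $a$, and that the origin is locally exponentially stable in probability. The results are as follows.
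\begin{itemize}
\item[1.] If $\rank\sigma(x)\ge N-1$ for all $x\ne0$, then quasi-stability implies that (\ref{zub}) has exactly one admissible solution. It is continuous and determines $\cD_o$ (Theorem \ref{thm1}). Both the rank and the kernel of $\sigma(x)^\top$ may vary with $x$, and no bracket condition is imposed.
\item[2.] For $N=1$ the rank condition is empty, but the theory can already fail for $N=2$. We give a smooth planar system, driven by one Brownian motion, in which every trajectory approaches the origin almost surely. For a suitable cost, (\ref{zub}) has infinitely many admissible solutions and no continuous one, and the sublevel set formula is false (Theorem \ref{thm2}).
\item[3.] No other restriction on the set of ranks of $\sigma$ guarantees uniqueness. The only possibilities are the condition in item 1 and the case $\sigma\equiv0$ of \cite{M} (Theorem \ref{thm3}).
\end{itemize}
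The proof of Theorem \ref{thm1} uses two known ideas, namely, coupling by a Girsanov shift of finite energy (cf.\ \cite{H}) and the martingale optimality principle (cf.\ \cite{DV}). In the planar example, the chattering of $\dot\xi=\pm1$ feeds a nonnegative drift in another coordinate. This device appears in the example of \cite{ISW} showing that the initial state must be moved in the relaxation theorem. Here the drift is designed so that, in the presence of noise, moving the initial state does not help.

Section \ref{defs} collects definitions and standard facts. We prove the uniqueness results in \S\ref{pos} and construct the counterexamples in \S\ref{neg}. In \S\ref{illu} we exhibit admissible solutions that differ throughout an open set. Section \ref{concl} lists what remains open, and the appendix proves a coupling lemma.

\section{Definitions and Lemmas}\label{defs}

Vectors and matrices carry the Euclidean and Hilbert--Schmidt norms. A {\bfseries system} is a quadruple $(A,f,\sigma,g)$, for which we assume the following:
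\begin{itemize}
\item[$(A_1)$] $A$ is a compact metric space and $A\neq\emptyset$.
\item[$(A_2)$] $f:\R^N\times A\to\R^N$, $\sigma:\R^N\to\R^{N\times d}$, and $g:\R^N\times A\to[0,\infty)$ are bounded, continuous, null at $x=0$, and Lipschitz in $x$ with a constant $L$ independent of $a$.
\end{itemize}
A {\bfseries trajectory} is a solution of (\ref{sde}) on any filtered probability space satisfying the usual conditions. Here $W$ is a $d$-dimensional $(\mathcal F_t)$-Brownian motion, $X_0$ is $\mathcal F_0$-measurable, and the control is progressively measurable and $A$-valued.

Let $A^r$ be the compact space of probability measures on $A$. We write $f(x,\mu)=\int f(x,a)\,d\mu(a)$ for $\mu\in A^r$, and likewise for costs. Using an $A^r$-valued control $\alpha$ in (\ref{sde}) gives a {\bfseries relaxed trajectory}. In both cases we set
\[
J_t=\int_0^tg(X_s,\alpha_s)\,ds,\qquad \tau_\delta=\inf\{t\ge0:|X_t|<\delta\}.
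\]
A trajectory restarted at a stopping time $\tau$, and conditioned on an event of $\mathcal F_\tau$ on which $\tau<\infty$, is again a trajectory. Hence estimates that are uniform over trajectories also hold conditionally at stopping times.

We will also use the shifted equation
\begin{equation}\label{shift}
dY_t=[f(Y_t,\alpha_t)+\sigma(Y_t)h_t]\,dt+\sigma(Y_t)\,dW_t .
\end{equation}
The following are the chattering lemma, combined with Gronwall's inequality, and the compactness theorem for relaxed controls (cf.\ \cite{ENJ}).

\begin{lemma}\label{relax}
Assume $(A_1)$--$(A_2)$.
\begin{itemize}
\item[(a)] Let $Y$ solve (\ref{shift}) on a compact interval, with $\alpha$ relaxed and $h$ bounded and progressive. There are $A$-valued controls $a^j$ on the same space whose solutions $Y^j$, with the same $h$ and initial state, converge to $Y$ uniformly in probability. Also, $\int k(Y^j,a^j)\,dt\to\int k(Y,\alpha)\,dt$ in probability for each bounded continuous $k$.
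\item[(b)] The laws of $(X,\alpha_t(da)\,dt)$, for relaxed trajectories with $X_0$ in a given compact set, form a weakly compact set. Here paths converge locally uniformly and the measures converge weakly on bounded time intervals, so each $J_t$ is a continuous functional.
\end{itemize}
\end{lemma}

Our local stability assumption is:
\begin{itemize}
\item[$(A_3)$] There is $\lambda>0$ such that each $\eps>0$ admits $\delta(\eps)>0$ for which every trajectory with $|X_0|\le\delta(\eps)$ satisfies
\[
\Pp(|X_t|\le\eps e^{-\lambda t}\ \ \forall t\ge0)\ge1-\eps .
\]
\end{itemize}
By Lemma \ref{relax}(a), relaxed trajectories satisfy the same estimate. Applying it at $\tau_{\delta(\eps)}$ and letting $\eps\to0$ shows that, almost surely (a.s.),
\begin{equation}\label{inf}
\inf_{t\ge0}|X_t|=0\quad\Longrightarrow\quad X_t\to0 .
\end{equation}

A system is {\bfseries quasi-stable} if every trajectory satisfies $X_t\to0$ a.s.\ on $\{J_\infty<\infty\}$. It is {\bfseries relaxed quasi-stable} if every relaxed trajectory does. By conditioning, it is equivalent to require this only for deterministic initial states. Taking suprema and infima over trajectories from $x$, we define
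\begin{gather*}
v(x)=\sup\E\,[1-e^{-J_\infty}],\\
\cD_o=\{x:\ \forall\delta>0\ \ \exists T<\infty\ \text{ such that }\inf\Pp(\tau_\delta\le T)>0\}.
\end{gather*}
When $\sigma\equiv0$, these notions reduce to those of \cite{M}. For bounded continuous $\phi$, set
\[
S_t\phi(x)=\sup\E\,[1-e^{-J_t}+e^{-J_t}\phi(X_t)].
\]
Then $S_t0\uparrow v$ as $t\to\infty$. By Lemma \ref{relax}(a), allowing relaxed trajectories changes neither $S_t\phi$ nor $v$.

A bounded function $w$ is a {\bfseries solution} of (\ref{zub}) if its upper semicontinuous envelope $w^\star$ is a viscosity subsolution and its lower semicontinuous envelope $w_\star$ is a viscosity supersolution (cf.\ \cite{CIL}).

\begin{lemma}\label{pde}
Assume $(A_1)$--$(A_2)$, and let $\phi$ be bounded and Lipschitz.
\begin{itemize}
\item[(a)] $S_{t+s}\phi=S_tS_s\phi$.
\item[(b)] A bounded upper semicontinuous subsolution $w\le\phi$ of (\ref{zub}) satisfies $w\le S_t\phi$. A bounded lower semicontinuous supersolution $w\ge\phi$ satisfies $w\ge S_t\phi$.
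\item[(c)] If $S_t\phi$ is monotone in $t$, then its limit as $t\to\infty$ is a solution of (\ref{zub}).
\end{itemize}
\end{lemma}

These facts are standard. Part (a) is the dynamic programming principle. Writing (\ref{zub}) as $F[w]=0$, the function $u(t,x)=S_t\phi(x)$ is a bounded continuous viscosity solution of $u_t+F[u]=0$, and (b) is the comparison principle for this Cauchy problem (cf.\ \cite{BJ,FS}). Part (c) follows by taking half-relaxed limits of $u(\cdot+s,\cdot)$ as $s\to\infty$ (cf.\ \cite[\S6]{CIL}).

Under $(A_3)$ we have $0\le v(x)\le\eps+L\eps/\lambda$ for $|x|\le\delta(\eps)$. By (c), $v$ is therefore always an admissible solution.

\begin{lemma}\label{barb}
Assume $(A_1)$--$(A_2)$, with $g$ independent of $a$. Then every trajectory satisfies $g(X_t)\to0$ a.s.\ on $\{J_\infty<\infty\}$.
\end{lemma}

\begin{proof}
Fix $c>0$. Since $f$ and $\sigma$ are bounded and $g$ is Lipschitz, there is $t_c>0$ with the following property. If $g(X)\ge c$ at a stopping time, then with conditional probability at least $1/2$ we have $g(X)\ge c/2$ for the next $t_c$ units of time. By the conditional Borel--Cantelli lemma, $J_\infty=\infty$ a.s.\ on $\{\limsup g(X_t)>c\}$.
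\end{proof}

We use Girsanov's theorem, the time change theorems for continuous martingales, and L\'evy's zero-one law as found in \cite{RY}.

\section{Results on Uniqueness}\label{pos}

\subsection{Noise of Arbitrary Rank}

We first record what can be said without any hypothesis on the rank.

\begin{proposition}\label{uniq}
Let a system satisfying $(A_1)$--$(A_3)$ be relaxed quasi-stable. Then $v$ is continuous, $v$ is the only admissible solution of (\ref{zub}), and $\cD_o=v^{-1}([0,1))$.
\end{proposition}

\begin{proof}
Fix $x$. Taking the supremum over relaxed trajectories from $x$, set
\[
q_\delta(t)=\sup\E\big[e^{-J_t};\ \min_{s\le t}|X_s|\ge\delta\big].
\]
The expectation is upper semicontinuous in the law. By relaxed quasi-stability, it decreases to $0$ as $t\to\infty$. Lemma \ref{relax}(b) and Dini's theorem give $q_\delta(t)\to0$.

Let $w$ be admissible and $\eta>0$. Choose $K$ so that $|w|\le\phi:=\eta+K\min\{|\cdot|,1\}$. Lemma \ref{pde}(b) gives $S_t(-\phi)\le w_\star\le w^\star\le S_t\phi$. Applying $(A_3)$ at time $\tau_{\delta(\eps)}$, we get
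\[
|S_t(\pm\phi)(x)-S_t0(x)|\le\eta+K\,[\,2\eps+q_{\delta(\eps)}(t)\,].
\]
Letting $t\to\infty$, then $\eps\to0$, and then $\eta\to0$, we find $w_\star=w^\star=v$. This proves uniqueness, and the choice $w=v$ proves continuity.

Every trajectory from $x$ satisfies $1-v(x)\le\E e^{-J_T}\le\Pp(\tau_\delta\le T)+q_\delta(T)$. Hence $v(x)<1$ implies $x\in\cD_o$. The converse holds because, for $\delta=\delta(1/2)$,
\[
\E e^{-J_\infty}\ge\tfrac12\,e^{-T\sup g-L/\lambda}\,\Pp(\tau_\delta\le T).\qedhere
\]
\end{proof}

\begin{proposition}\label{cont}
Let a system satisfying $(A_1)$--$(A_3)$ be quasi-stable. If $w$ is a continuous admissible solution of (\ref{zub}), then $w=v$.
\end{proposition}

\begin{proof}
Approximate $w$ from above and from below, locally uniformly, by uniformly bounded Lipschitz functions. Since $\E|X_t-x|^2$ is bounded over trajectories from $x$, Lemma \ref{pde}(b) gives $S_tw=w$. By quasi-stability,
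\[
G_t:=1-e^{-J_t}+e^{-J_t}w(X_t)\ \longrightarrow\ 1-e^{-J_\infty}
\]
a.s.\ and boundedly along every trajectory. Since $w(x)\ge\E G_t$, we get $w\ge v$.

For a fixed control, the expectation defining $S_1w$ is continuous in the initial state. Given $\eps>0$ and $n\ge0$, we can thus partition $\R^N$ into countably many Borel sets, on each of which a single control is $\eps2^{-n}$-optimal. On $[n,n+1]$, use an independent copy of the control, and of its Brownian motion, selected by $X_n$. The resulting trajectory satisfies $\E G_{n+1}\ge\E G_n-\eps2^{-n}$ for all $n$, so $v(x)\ge w(x)-2\eps$.
\end{proof}

\subsection{Noise of Corank at Most One}

\begin{theorem}\label{thm1}
Assume the following:
\begin{itemize}
\item[(1)] $(A_1)$--$(A_3)$ hold and the system is quasi-stable.
\item[(2)] $\rank\sigma(x)\ge N-1$ for all $x\ne0$.
\end{itemize}
Then the system is relaxed quasi-stable. Consequently, $v$ is continuous, $v$ is the only admissible solution of (\ref{zub}), and $\cD_o=v^{-1}([0,1))$.
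\end{theorem}

The proof is organized around the continuous nonnegative function
\begin{equation}\label{kappa}
\kappa(x,\mu)=\min_{|p|=1}\Big\{\max_{a\in A}p\cdot[f(x,a)-f(x,\mu)]+|\sigma(x)^\top p|\Big\}.
\end{equation}
It measures how far the drift $f(x,\mu)$ can be moved in every direction by changing the control and shifting the noise. Where $\kappa>0$, the errors caused by chattering can be repaired. This is the content of the next lemma, which is proved in the appendix. The essential point is that $\eps$ does not depend on $\eps'$.

\begin{lemma}\label{couple}
Assume $(A_1)$--$(A_2)$. Let $(X,\alpha)$ be a relaxed trajectory and $\kappa_t=\kappa(X_t,\alpha_t)$. Let $k:\R^N\times A\to[0,\infty)$ be bounded, continuous, and uniformly Lipschitz in $x$. Given $0\le T<T'$, $c,q>0$, and $\theta\in(0,1]$, there is $\eps>0$ with the following property.

For each $\eps'>0$ and each $\mathcal F_T$-measurable $Y_T$, there is a solution $Y$ of (\ref{shift}) on $[T,T']$, with an $A$-valued control $a$ and $|h|\le\theta$, such that outside an event of probability at most $q$, the conditions
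\[
|Y_T-X_T|\le\eps,\qquad\int_T^{T'}\kappa_t\,dt\ge c
\]
imply that $|Y_{T'}-X_{T'}|\le\eps'$ and
\begin{equation}\label{cost}
\int_T^{T'}k(Y,a)\,dt\le\int_T^{T'}k(X,\alpha)\,dt+\theta\,[(T'-T)\sup k+2].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
Suppose the system is not relaxed quasi-stable. By (\ref{inf}), there are a relaxed trajectory $(X,\alpha)$ and $r>0$ such that
\[
\Omega_0=\{J_\infty<\infty,\ \inf_t|X_t|\ge r\}
\]
has positive probability. Set $k(x,a)=g(x,a)+(r-|x|)^+$, so that $\int_0^\infty k(X,\alpha)\,dt<\infty$ on $\Omega_0$. We will construct a trajectory $(Y,a)$, with $a$ taking values in $A$, such that
\begin{equation}\label{goal}
\int_0^\infty k(Y_t,a_t)\,dt<\infty\quad\text{with positive probability.}
\end{equation}
On this event $Y$ has finite $g$-cost and does not tend to $0$, which contradicts (1). The other conclusions then follow from Proposition \ref{uniq}. Let $\Omega_1$ be the part of $\Omega_0$ on which $\int_T^\infty\kappa_t\,dt>0$ for all $T$.

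\smallskip
{\em Case 1: $\Pp(\Omega_1)>0$.} Put $q_n=2^{-n}\Pp(\Omega_1)/8$ for $n\ge0$. Starting from $T_0=0$, choose $T_{n+1}\ge T_n+1$ and $c_n>0$ such that
\[
\Pp\Big(\Omega_1\cap\Big\{\int_{T_n}^{T_{n+1}}\kappa_t\,dt<c_n\Big\}\Big)\le q_n .
\]
Let $\theta_n=2^{-n}/(T_{n+1}-T_n)$, and let $\eps_n$ be given by Lemma \ref{couple} for the data $T_n,T_{n+1},c_n,q_n,\theta_n$. Set $Y_0=X_0$, and apply the lemma on each $[T_n,T_{n+1}]$ in turn, with $\eps'=\eps_{n+1}$.

By induction, its conclusions hold for all $n$ on a subset of $\Omega_1$ of probability at least $\Pp(\Omega_1)-2\sum q_n>0$. Summing (\ref{cost}) shows that $\int_0^\infty k(Y,a)\,dt<\infty$ there. Moreover, $\int_0^\infty|h|^2dt\le\sum4^{-n}$. Hence $W+\int h\,dt$ is a Brownian motion under a measure that is equivalent to $\Pp$ on $\mathcal F_\infty$. Under this measure, $(Y,a)$ is a trajectory satisfying (\ref{goal}).

\smallskip
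{\em Case 2: $\Pp(\Omega_1)=0$.} After restarting $X$ at a deterministic time, we can assume that $\Pp(\Omega_0\cap\{\tau=\infty\})>0$, where
\[
\tau=\inf\Big\{t\ge0:\ \int_0^t\kappa_s\,ds>0\ \text{ or }\ |X_t|<r\Big\}.
\]
Take a c\`adl\`ag version of
\[
U_t=\E\Big[1_{\{\tau=\infty\}}\exp\Big(-\int_t^\infty k(X,\alpha)\,ds\Big)\,\Big|\,\mathcal F_t\Big].
\]
Then $0\le U\le1$, $\E U_0>0$, and $U_t=0$ for $t\ge\tau$. Also, $dU=k(X,\alpha)U\,dt+dM$ for a martingale $M$ that is bounded on bounded intervals. By the Kunita--Watanabe decomposition, $d\langle M,W\rangle=z_t\,dt$ for a progressive $\R^d$-valued process $z$.

Let $\Theta$ be the closed set of pairs $(x,\mu)$ with $|x|\ge r$ and $\kappa(x,\mu)=0$. For such a pair, let $p$ attain the minimum in (\ref{kappa}). Both terms in (\ref{kappa}) are nonnegative, so both vanish. Thus $p\cdot f(x,a)=p\cdot f(x,\mu)$ for $\mu$-almost all $a$, and $\sigma(x)^\top p=0$. By hypothesis (2), the range of $\sigma(x)$ is all of $p^\perp$. In particular, $\sigma$ has constant rank on $\Theta$, so its pseudoinverse $\sigma^\dagger$ is continuous there. Set
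\[
H(x,\mu,a)=\sigma(x)^\dagger[f(x,\mu)-f(x,a)].
\]
For each $(x,\mu)\in\Theta$, $u\in[0,1]$, and $z\in\R^d$, some $a\in A$ satisfies both
\begin{gather}
f(x,a)+\sigma(x)H(x,\mu,a)=f(x,\mu),\label{match}\\
[k(x,\mu)-k(x,a)]\,u-H(x,\mu,a)\cdot z\ \ge\ 0.\label{improve}
\end{gather}
Indeed, (\ref{match}) holds $\mu$-almost everywhere, and the left side of (\ref{improve}) has $\mu$-mean zero. These conditions are closed and $A$ is compact, so $a$ can be chosen as a Borel function of $(x,\mu,u,z)$.

When $t<\tau$ and $\kappa_t=0$, let $a_t$ be this choice at $(X_t,\alpha_t,U_t,z_t)$, and let $h_t=H(X_t,\alpha_t,a_t)$. This covers almost all $t<\tau$. At other times, let $a_t$ be a fixed point of $A$ and let $h_t=0$. Let $Y$ solve (\ref{shift}) with these inputs and $Y_0=X_0$. By (\ref{match}) and pathwise uniqueness, $Y=X$ up to time $\tau$. Define
\[
\Lambda_t=\exp\Big(-\int_0^th\cdot dW-\frac12\int_0^t|h|^2ds\Big),\qquad
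R_t=\Lambda_t\exp\Big(-\int_0^tk(Y,a)\,ds\Big).
\]

We check that $\Lambda$ is a martingale. The process $h$ is bounded before $\pi_j=\inf\{t:|Y_t|\ge j\}$. Under the probability $\Lambda_{t\wedge\pi_j}\Pp$, the stopped process $Y$ has drift and diffusion coefficients bounded independently of $j$. Hence $\E[\Lambda_{t\wedge\pi_j};\pi_j\le t]\to0$ as $j\to\infty$, which gives $\E\Lambda_t=1$.

By It\^o's formula, the drift of $RU$ is
\[
R_t\big\{[k(X_t,\alpha_t)-k(Y_t,a_t)]U_t-h_t\cdot z_t\big\}.
\]
It is nonnegative for almost all $t<\tau$ by (\ref{improve}), and it is zero for $t\ge\tau$. Since $0\le RU\le\Lambda$, the local submartingale $RU$ is a submartingale. Therefore,
\[
\E R_t\ \ge\ \E[R_tU_t]\ \ge\ \E U_0>0\qquad\forall t\ge0 .
\]
The laws of $(Y,a,W+\int h\,dt)$ on $[0,n]$ under $\Lambda_n\Pp$ are consistent. By Kolmogorov's extension theorem they define a trajectory on $[0,\infty)$. For this trajectory, $\exp(-\int_0^\infty k(Y,a)\,dt)$ has expectation at least $\E U_0$, which proves (\ref{goal}).
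\end{proof}

\section{Failure of Uniqueness}\label{neg}

In this section $A=\{-1,1\}$ in all examples, and $\mu_o\in A^r$ is the uniform measure. A point $\bar x$ is a {\bfseries trap} if $\sigma(\bar x)=0$ and $f(\bar x,a)=(a,0,\dots,0)$. The relaxed control $\mu_o$ keeps the state at a trap forever. On the other hand, a trajectory with $A$-valued control a.s.\ never rests at a trap during a time interval. On such an interval the stochastic integral would be constant, and the first coordinate would have derivative $\pm1$ almost everywhere.

The following lemma turns relaxed trajectories into solutions.

\begin{lemma}\label{many}
Assume $(A_1)$--$(A_2)$, and assume that $f(x,a)+x$, $\sigma(x)$, and $g(x,a)$ are $O(|x|^2)$ as $x\to0$, uniformly in $a$. Then $(A_3)$ holds. For each large constant $K$, there is an admissible solution $w_K\le K$ of (\ref{zub}) such that
\begin{equation}\label{lower}
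w_K(x)\ \ge\ K\,\E\big[e^{-J_\infty};\ \inf_t|X_t|\ge1\big]
\end{equation}
for all $x$ and all relaxed trajectories from $x$. If one of these expectations is positive, then the system is not relaxed quasi-stable and (\ref{zub}) has infinitely many admissible solutions.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1]$ and $C$ such that $\cL^a|x|^2\le-|x|^2$ and $g\le C|x|^2$ for $|x|\le2\delta$. Then $e^t|X_t|^2$ is a supermartingale until $|X|$ reaches $\delta$, and the maximal inequality gives $(A_3)$ with $\lambda=1/2$.

For $K\ge\max\{1,C\}$, the constant $K$ is a supersolution of (\ref{zub}), and $K|x|^2/\delta^2$ is a supersolution on $\{|x|<2\delta\}$. Hence $\phi=K\min\{|x|^2/\delta^2,1\}$ is a supersolution on $\R^N$. By Lemma \ref{pde}, $S_t\phi$ decreases to a solution $w_K$. It is admissible because $0\le w_K\le\phi$. The inequality $S_t\phi(x)\ge\E[e^{-J_t}\phi(X_t)]$ gives (\ref{lower}). The last assertion follows by letting $K\to\infty$.
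\end{proof}

\subsection{A Planar System}

We use the coordinates $\xi=x_1$ and $y=x_2+1$ on $\R^2$. The origin $x=0$ is then $(\xi,y)=(0,1)$, and we let $\bar x$ denote the point $\xi=y=0$. For $n\ge1$, set
\[
r_n=2^{-n},\qquad\ell_n=2^{-5n},\qquad c_n=2^{-6n^2},\qquad\eta_n=c_n\ell_n^2/32,
\]
and define
\[
\beta(\xi)=\psi(|\xi|-2)+\sum_{n\ge1}c_n\,\psi\Big(\frac{|\xi|-r_n}{\ell_n}\Big),\qquad
b(y)=\frac{y(1-y^2)}{1+y^4}.
\]
Since $\sum c_n\ell_n^{-j}<\infty$ for every $j$, the function $\beta$ is smooth with bounded derivatives. It vanishes only at $0$, and $0\le\beta\le3/2$. Also, $\beta\ge1$ for $|\xi|\ge2$. We have $\beta(\xi)\le|\xi|/4$ for $|\xi|\le1$, because the $n$th term is at most $2c_n|\xi|/r_n$. The graph of $\beta$ is a staircase with narrow transitions. Since $\sum_{j>n}c_j\le2c_{n+1}<\eta_n/2$,
\begin{equation}\label{stair}
\beta(\xi)\ge c_n\ \text{ if }|\xi|\ge r_n,\qquad
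\beta(\xi)<\eta_n/2\ \text{ if }|\xi|\le r_n-\ell_n .
\end{equation}
The function $b$ satisfies $|b|\le1/2$, $b(y)\ge y$ for $y\le0$, and $b(y)\le\frac34y$ on $[-\frac14,0]$.

Let $\chi(y)=\psi(1-4y)$, which equals $1$ for $y\le1/4$ and $0$ for $y\ge1/2$, and let $s=\rho(\xi,y)$. Our dynamics are
\begin{equation}\label{plane}
\begin{aligned}
d\xi&=[\chi(y)\,a-(1-\chi(y))\tanh\xi]\,dt+\chi(y)\,s\,dW,\\
\dot y&=b(y)+\chi(y)\beta(\xi).
\end{aligned}
\end{equation}
The point $\bar x$ is a trap, and $|\dot y|\le2$. Since $b'(1)=-1$, the coefficients satisfy the hypotheses of Lemma \ref{many}.

To approach $\bar x$ from $\{y<0\}$, the perturbation must raise $y$ using smaller and smaller steps of the staircase. We show that at each step, the noise in $\xi$ causes $y$ to overshoot $0$ with a probability that does not depend on the step.

\begin{lemma}\label{polar}
Every relaxed trajectory of (\ref{plane}) with $X_0\ne\bar x$ a.s.\ avoids $\bar x$ and tends to the origin. Every trajectory with $A$-valued control tends to the origin a.s.
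\end{lemma}

\begin{proof}
Suppose that at some time either $y>0$, or $y=0$ and $\xi\ne0$. Then $y>0$ at all later times. Since $\dot y\ge b(y)$, eventually $y\ge1/2$, and then $(\xi,y)\to(0,1)$. A trajectory with $A$-valued control that starts at $\bar x$ has $y\ge0$ and cannot rest at $\bar x$, so it is covered by this observation.

It remains to consider a relaxed trajectory from a fixed point with $y_0<0$. Let $\Gamma$ be the event that $y$ reaches $0$ in finite time, with $\xi\ne0$ at the first such time. We must show that $\Pp(\Gamma)=1$. For $n\ge14$ so large that $y_0<-\eta_n$, put $\pi_n=\inf\{t:y_t=-\eta_n\}$.

\smallskip
{\em Step 1: $\pi_n<\infty$ a.s.} Let $K=\max\{1,|y_0|\}$, so that $y\ge-K$ at all times. Before $\pi_n$ we have $s_o\le s\le1$, where $s_o=\rho(\eta_n)$. Fix a time $j$ and work on $\{\pi_n>j\}$. By symmetry, assume $\xi_j\ge0$. Replacing $s$ by $1$ after $\pi_n$, write $\int_j^ts\,dW=B(\int_j^ts^2du)$, where $B$ is a Brownian motion independent of $\mathcal F_j$.

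With a positive probability that does not depend on $j$, we have $B\ge2K+3$ throughout $[s_o^2,2K+1]$. If this occurs and $\pi_n>j+2K+1$, then $\xi\ge2$ on $[j+1,j+2K+1]$. Thus $\dot y\ge1/2$ on this interval and $y$ reaches $0$, which is impossible before $\pi_n$. Hence $\Pp(\pi_n\le j+2K+1\,|\,\mathcal F_j)$ has a positive lower bound independent of $j$, and the claim follows.

\smallskip
{\em Step 2: $\Pp(\Gamma\,|\,\mathcal F_{\pi_n})\ge1/6$.} Restart time at $\pi_n$, condition on $\mathcal F_{\pi_n}$, and write $r=r_n$ and $\ell=\ell_n=r^5$. The $C^1$ function $y$ has just reached $-\eta_n$ from below, so $\dot y\ge0$. Thus $\beta(\xi_0)\ge|b(-\eta_n)|>\eta_n/2$, and (\ref{stair}) gives $|\xi_0|>r-\ell$. By symmetry, assume $\xi_0>r-\ell$. Note that $\chi(y_t)=1$ for $t\le1/8$.

Let $T$ be the minimum of $1/16$ and the first time at which $\xi\notin(r-3\ell,r+\ell)$. We claim that
\begin{equation}\label{third}
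\Pp(\xi_T\ge r+\ell)\ge1/3 .
\end{equation}
This is clear if $\xi_0\ge r+\ell$. Otherwise, $s\ge r^2/8$ before $T$, and It\^o's formula gives
\[
16\ell^2\ \ge\ \E(\xi_T-\xi_0)^2\ \ge\ (r^4/64-8\ell)\,\E T\ \ge\ r^4\,\E T/128 .
\]
Hence $\E T\le2^{11}r\ell\le\ell/8$. It follows that $\Pp(T=1/16)\le2\ell$, and that the nonnegative variable $r+\ell-\xi_T$ has mean at most $2\ell+\ell/8$. Therefore $\Pp(\xi_T=r-3\ell)\le17/32$, and (\ref{third}) follows.

Put $t_n=\ell^2/8$. On $[T,T+t_n]$, the drift moves $\xi$ by at most $\ell/2$. By Doob's inequality, the noise also moves it by at most $\ell/2$, with conditional probability at least $1/2$. So with probability at least $1/6$, we have $\xi>0$ on $[0,T+t_n]$ and $\xi\ge r$ on $[T,T+t_n]$.

As long as $y\le0$, we have $\frac d{dt}(e^{-t}y)\ge e^{-t}\beta(\xi)$. If $y$ remained negative until $T+t_n$ on the event just described, then (\ref{stair}) would give
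\[
e^{-(T+t_n)}y_{T+t_n}\ \ge\ -\eta_n+c_nt_n/2\ =\ \eta_n>0 .
\]
Hence $y$ reaches $0$ while $\xi>0$, as claimed.

\smallskip
{\em Step 3.} We have $\Gamma=\{\sup_n\pi_n<\infty,\ \lim_n\xi_{\pi_n}\ne0\}$, so $\Gamma\in\bigvee_n\mathcal F_{\pi_n}$. By L\'evy's zero-one law, $\Pp(\Gamma\,|\,\mathcal F_{\pi_n})\to1_\Gamma$ a.s. Step 2 now gives $\Pp(\Gamma)=1$.
\end{proof}

\begin{theorem}\label{thm2}
There is a system with $N=2$, $d=1$, $A=\{-1,1\}$, and $C^\infty$ data that satisfies $(A_1)$--$(A_3)$ and has the following properties:
\begin{itemize}
\item[(1)] Every trajectory with $A$-valued control tends to the origin a.s. In particular, the system is quasi-stable.
\item[(2)] The cost vanishes only at the origin and at one other point $\bar x$.
\item[(3)] Equation (\ref{zub}) has infinitely many admissible solutions, and none of them is continuous.
\item[(4)] $v(\bar x)<1$, but $\bar x\notin\cD_o$.
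\end{itemize}
\end{theorem}

\begin{proof}
Take the dynamics (\ref{plane}) and the cost
\[
g=\gamma\,\big[b(y)^2+\beta(\xi)e^{-\xi^2}\big]+\psi(-1-8y),
\]
where $\gamma>0$ will be small. The last term is $0$ for $y\ge0$ and $1$ for $y\le-1/8$, so (2) holds. Lemma \ref{polar} gives (1). Lemma \ref{many}, applied to the relaxed trajectory resting at $\bar x$, gives $(A_3)$ and infinitely many admissible solutions. We next show that $v$ is discontinuous at $\bar x$.

Along any trajectory from $\bar x$, the coordinate $y$ increases in $[0,1)$ and $\dot y\ge b(y)$. Hence $\int b(y)^2dt\le\int_0^1b(y)\,dy$. To bound $\int\beta(\xi)e^{-\xi^2}dt$, we split time into three periods. While $y\le1/4$ we have $\beta(\xi)\le\dot y$, so the contribution is at most $1/4$. The passage from $y=1/4$ to $y=1/2$ takes a bounded time. Afterwards $\dot\xi=-\tanh\xi$, so the contribution is at most $\int_0^\infty\beta(\xi)e^{-\xi^2}\coth\xi\,d\xi<\infty$. Therefore,
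\begin{equation}\label{small}
v(\bar x)\le C\gamma
\end{equation}
for an absolute constant $C$.

Now start at $(\xi,y)=(0,-\eta)$, where $0<\eta<1/4$, and use the relaxed control $\mu_o$. Let $T$ be the first time at which $|\xi|=|y|$ or $y=-1/4$. Before $T$, we have $\frac d{dt}|y|\ge|y|/2$ and $s\le2y^2$. In particular, $T$ is bounded. The ratio $Q=\xi/y$ satisfies $dQ=-(\dot y/y)Q\,dt+(s/y)\,dW$, with $\dot y/y>0$. Hence
\[
\E Q_T^2\ \le\ \E\int_0^T4y^2\,dt\ \le\ 8\int_0^{1/4}u\,du\ =\ \tfrac14 .
\]
Thus $y$ reaches $-1/4$ with probability at least $3/4$. It then spends at least $1/16$ units of time in $\{y\le-1/8\}$, where $g\ge1$. It follows that $v\ge\frac34(1-e^{-1/16})$ at points arbitrarily close to $\bar x$.

Choose $\gamma$ so that $C\gamma<\frac34(1-e^{-1/16})$. By (\ref{small}), $v$ is discontinuous at $\bar x$, so Proposition \ref{cont} completes the proof of (3). Also, $v(\bar x)<1$. Finally, applying Lemma \ref{relax}(a) to the relaxed trajectory resting at $\bar x$ gives $\inf\Pp(\tau_{1/2}\le T)=0$ for every $T$. Hence $\bar x\notin\cD_o$.
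\end{proof}

\begin{remark}
Without noise, uniform local stability and the convergence of all trajectories imply uniform global asymptotic stability, and so the existence of a smooth strict Lyapunov function (cf.\ \cite{LSW,SW}). For (\ref{plane}), every $C^2$ function $V$ satisfies $\cL^{1}V(\bar x)+\cL^{-1}V(\bar x)=0$. Hence no such $V$ has $\cL^aV<0$ off the origin for both values of $a$.
\end{remark}

\subsection{Classification of the Ranks}\label{classif}

For a nonempty set $\cM\subseteq\{0,1,\dots,N\}$, let $\mathcal S(\cM)$ be the class of all quasi-stable systems on $\R^N$ that satisfy $(A_1)$--$(A_3)$ and have $\rank\sigma(x)\in\cM$ for every $x\ne0$. The set $A$ and the dimension $d$ are arbitrary.

\begin{theorem}\label{thm3}
The following are equivalent:
\begin{itemize}
\item[(1)] $\cM=\{0\}$ or $\cM\subseteq\{N-1,N\}$.
\item[(2)] Every system in $\mathcal S(\cM)$ is relaxed quasi-stable.
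\item[(3)] For every system in $\mathcal S(\cM)$, equation (\ref{zub}) has exactly one admissible solution.
\end{itemize}
If (1) fails, then $\mathcal S(\cM)$ contains a system with $A=\{-1,1\}$ and $C^\infty$ data for which (\ref{zub}) has infinitely many admissible solutions.
\end{theorem}

\begin{proof}
For $\sigma\equiv0$, quasi-stability and relaxed quasi-stability are equivalent by \cite[Proposition A.1]{M}, applied to each sample path. Together with Theorem \ref{thm1}, this shows that (1) implies (2). Proposition \ref{uniq} shows that (2) implies (3).

Suppose that (1) fails. Then $N\ge2$, and either $\cM$ contains some $m$ with $1\le m\le N-2$, or $\cM\supseteq\{0,m\}$ for some $m\in\{N-1,N\}$. In each of the four cases below, we give a smooth system with the required ranks that satisfies the hypotheses of Lemma \ref{many}. In each of them, $\mu_o$ gives a relaxed trajectory of zero cost in $\{|x|\ge1\}$. By that lemma, it only remains to check quasi-stability.

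\smallskip
{\em Case 1: constant rank $m$, with $1\le m\le N-2$.} Let $d=m$, and let $(\xi,y)=(x_1,x_2+1)$ obey (\ref{plane}) with $W=W^1$. For the other coordinates, set
\begin{align*}
dx_i&=-\tanh x_i\,dt+\rho(x)\,dW^{i-2}&&(3\le i\le m+2),\\
dx_i&=-\tanh x_i\,dt&&(m+2<i\le N).
\end{align*}
Then $\rank\sigma(x)=m$ for all $x\ne0$. Take $g=\rho(x)\rho(\xi,y)$. The control $\mu_o$ keeps the state in $\{\xi=y=0\}$ at zero cost. For $A$-valued controls, $\rho(\xi,y)\to1/2$ a.s.\ by Lemma \ref{polar}. Finite cost therefore forces $\inf_t|X_t|=0$, and (\ref{inf}) gives $X_t\to0$.

\smallskip
{\em Case 2: ranks $\{0,m\}$, with $N\ge3$ and $m\in\{N-1,N\}$.} Take Example \ref{ex1}, in which $\bar x$ is a trap. By Lemma \ref{barb}, it suffices to show that $\Pp(X_t\to\bar x)=0$ for $A$-valued controls. Fix an integer $T$, and let $\tau$ be the first time $t\ge T$ at which $|\zeta|\ge1$. We show that $\tau<\infty$ a.s. The process
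\[
M_t=e^{-(t\wedge\tau)}(\zeta_2,\zeta_3)(t\wedge\tau),\qquad t\ge T,
\]
is a continuous martingale. Its two components are orthogonal and have the same quadratic variation $Q_t=\int_T^{t\wedge\tau}e^{-2u}g(X_u)^2du$. Hence $M_t=M_T+B(Q_t)$ for a planar Brownian motion $B$ independent of $\mathcal F_T$, defined on an extension of the space.

On $\{\tau=\infty\}$ we have $M_t\to0$ and $Q_\infty<\infty$. We also have $Q_\infty>0$ there, since $X$ cannot rest at $\bar x$. Thus $B$ visits the point $-M_T$ at a positive time. This has probability zero, because points are polar for planar Brownian motion.

\smallskip
{\em Case 3: ranks $\{0,1\}$, with $N=2$.} Take the system of Theorem \ref{thm2}.

\smallskip
{\em Case 4: ranks $\{0,2\}$, with $N=2$.} Add the term $\chi(y)\tilde s(x)\,dW^2$ to the equation for $y$ in (\ref{plane}). Here $W^2$ is a second Brownian motion, and $\tilde s$ is a smooth function, null at $\bar x$ and positive elsewhere, which we now choose. Write $R=|X-\bar x|$ for trajectories of (\ref{plane}), and write $\tilde X$ and $\tilde R$ for the modified system.

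Fix $n\ge3$, and consider the relaxed trajectories of (\ref{plane}) with $r_{n+1}\le R_0\le r_n$. The events
\[
O_j=\{\exists\,t\le j:\ R_t>3r_n,\ \text{ and }\ 2/j<R_u<4r_n\ \ \forall u\le t\}
\]
are open in path space and increase with $j$. By Lemma \ref{polar}, their union has probability $1$. By Lemma \ref{relax}(b) and Dini's theorem, there is $j_n>4/r_n$ such that $\Pp(O_{j_n})\ge1-r_n$ for all these trajectories.

Let $\Sigma_n=\{1/j_n\le|x-\bar x|\le5r_n\}$, and suppose that $\tilde s\le\eps_n$ on $\Sigma_n$. Run $X$ and $\tilde X$ with the same initial state, control, and $W$. Let $\tau$ be the minimum of $j_n$ and the exit time of $\tilde X$ from $\Sigma_n$. Gronwall's inequality gives $\E\sup_{t\le\tau}|\tilde X_t-X_t|^2\le C_n\eps_n^2$, where $C_n$ depends only on $j_n$ and the coefficients of (\ref{plane}). Fix $\eps_n>0$ so small that $\sup_{t\le\tau}|\tilde X_t-X_t|<1/j_n$ with probability at least $1-r_n$. If this event and $O_{j_n}$ both occur, then $\tilde X$ stays in $\Sigma_n$ until $\tilde R$ exceeds $2r_n$. Hence $\tilde R$ reaches $r_{n-1}$ with probability at least $1-2r_n$.

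The compact sets $\Sigma_n$ form a locally finite family in $\R^2\setminus\{\bar x\}$. Adding up bump functions with sufficiently small coefficients, we obtain $\tilde s$ with bounded derivatives and with $\tilde s\le\eps_n$ on $\Sigma_n$ for all $n\ge3$. Since $\sum_{n\ge3}2r_n=1/2$, every trajectory with $0<\tilde R_0\le1/8$ reaches $\tilde R=1/4$ with probability at least $1/2$.

Take $g=\rho(x)\rho(x-\bar x)$ and an $A$-valued control. Let $\Gamma_T=\{\tilde R_t<1/8\ \forall t\ge T\}$. For rational $t\ge T$, we have just shown that $\Pp(\Gamma_T\,|\,\mathcal F_t)\le1/2$ on $\{\tilde R_t>0\}$. Since $\bar x$ is still a trap, a.s.\ $\tilde R_t>0$ for arbitrarily large rational $t$. L\'evy's zero-one law gives $\Pp(\Gamma_T)=0$. Hence $\Pp(\tilde X_t\to\bar x)=0$, and Lemma \ref{barb} gives quasi-stability.
\end{proof}

\section{Illustration}\label{illu}

The preceding proofs distinguish the solutions $w_K$ only on a set of measure zero. We now modify Example \ref{ex1} so that they differ throughout an open set. Let $N=4$ and $A=\{-1,1\}^3$, and set
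\[
\zeta=(x_1-3,x_2,x_3),\qquad\varphi=\psi(1-|\zeta|),\qquad\omega=\psi(-x_4).
\]
Take $g=\rho(x)\rho(\zeta)$, $\sigma=gI$, and
\[
f=\varphi\,\big(a_1,\ \omega a_2+(1-\omega)\zeta_2,\ \omega a_3+(1-\omega)\zeta_3,\ 1\big)-(1-\varphi)\tanh x .
\]
Lemma \ref{many} applies, and $\sigma$ is invertible except at the origin and on the line $\{\zeta=0\}$.

This system is quasi-stable. Indeed, suppose that $J_\infty<\infty$ and $X_t\not\to0$. By (\ref{inf}) and Lemma \ref{barb}, $\zeta\to0$. The stochastic integral converges, since $\int g^2dt\le J_\infty$, so $x_4\to\infty$. Hence $X$ eventually remains in $\{|\zeta|<1,\ x_4>1\}$, where $\varphi=1$ and $\omega=0$. The argument of Case 2 above shows that this has probability zero.

On the other hand, let $X_0$ lie in the open set $\mathcal O=\{|\zeta|<1/8,\ x_4<-3\}$. Use a relaxed control with mean $-\zeta/|\zeta|$ until the exit time $\tau$ from $\{0<|\zeta|<1/2,\ x_4<0\}$, and one with mean zero afterwards. Before $\tau$, the drift of $|\zeta|$ is $-1+g^2/|\zeta|\le-1/2$. Thus $\E|\zeta_\tau|+\frac12\E\tau\le\frac18$, and
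\[
\E|x_4(\tau)-x_4(0)|\le\E\tau+(\E\tau)^{1/2}\le3/4 .
\]
Each of the events $\{|\zeta_\tau|=1/2\}$, $\{x_4(\tau)=0\}$, and $\{\tau>1\}$ therefore has probability at most $1/4$. Outside them, $X$ reaches the line by time $1$ and then stays on it at no cost. By (\ref{lower}),
\[
K/(4e)\ \le\ w_K\ \le\ K\quad\text{on }\mathcal O .
\]
Taking $K=12^j$ for large $j$ gives infinitely many admissible solutions, any two of which differ at every point of $\mathcal O$.

\section{Conclusion}\label{concl}

Under $(A_1)$--$(A_3)$, we found all sets of ranks of $\sigma$ for which quasi-stability guarantees a unique admissible solution of the Zubov equation. The deterministic theory of \cite{M} extends to noise of corank at most one, and to no other class defined by the ranks alone. For other noise, one can assume relaxed quasi-stability instead (Proposition \ref{uniq}). Restricting to continuous solutions also restores uniqueness, but then a solution need not exist (Theorem \ref{thm2}).

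Theorem \ref{thm3} concerns classes of systems. It does not say that every individual coefficient $\sigma$ of larger corank admits a counterexample. We have not treated coefficients $\sigma(x,a)$ that depend on the perturbation, to which the proof of Theorem \ref{thm1} does not apply. Finally, the function $\beta$ in (\ref{plane}) is flat at $0$, and we do not know whether there is a planar counterexample with real analytic data.

\appendix
\section{Appendix: Proof of the Coupling Lemma}

We prove Lemma \ref{couple} by steering a relaxed solution toward $X$ and then chattering. Enlarge $L$ so that it is also a Lipschitz constant for $k$. Below, $C$ denotes constants that depend only on $L$, $N$, and $T'-T$.

The expression in braces in (\ref{kappa}) is the support function of the compact convex set
\[
\{f(x,\nu)-f(x,\mu)+\sigma(x)h:\ \nu\in A^r,\ |h|\le1\}.
\]
This set therefore contains the closed ball of radius $\kappa(x,\mu)$ about $0$. Let $e_1,\dots,e_{2N}$ be the standard basis vectors and their negatives. By Borel selection, there are progressive processes $\nu^j_t\in A^r$ and $h^j_t$, with $|h_t^j|\le1$, such that
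\begin{equation}\label{push}
f(X_t,\nu^j_t)-f(X_t,\alpha_t)+\sigma(X_t)h^j_t=\kappa_te_j .
\end{equation}
For $\eta>0$, define the Lipschitz functions
\[
\lambda_j(z)=\frac{\theta\,(-z\cdot e_j)^+}{N\max\{|z|,\eta\}},\qquad z\in\R^N .
\]
They satisfy $\sum\lambda_j\le\theta$ and $\sum\lambda_j(z)e_j=-\theta z/(N\max\{|z|,\eta\})$.

Let $\tilde Y$ solve (\ref{shift}) on $[T,T']$, starting from $Y_T$, with the relaxed control and shift given by
\[
\tilde\alpha_t=\alpha_t+\sum_j\lambda_j(Z_t)(\nu^j_t-\alpha_t),\qquad
h_t=\sum_j\lambda_j(Z_t)h^j_t,\qquad Z=\tilde Y-X .
\]
This equation has bounded random coefficients that are uniformly Lipschitz in the state, so it has a unique strong solution. Note that $|h|\le\theta$. By (\ref{push}),
\[
dZ_t=\Big[p_t-\frac{\theta\kappa_tZ_t}{N\max\{|Z_t|,\eta\}}\Big]dt+P_t\,dW_t,\qquad
|p_t|\le2L|Z_t|,\quad|P_t|\le L|Z_t| .
\]
The feedback term has nonpositive inner product with $Z_t$. It\^o's formula and Gronwall's inequality therefore give
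\begin{equation}\label{gron}
\E[\,|Z_t|^2\,|\,\mathcal F_\pi]\le C|Z_\pi|^2\quad\text{on }\{\pi\le t\}
\end{equation}
for all $t\le T'$ and all stopping times $\pi\ge T$. The constant does not depend on $\eta$.

Let $B=\{|Z_T|\le\eps\}$. Let $\tau$ be the first time in $[T,T']$ at which $|Z|\le\eta$, with $\tau=\infty$ if there is none. Before $\tau$, the drift of $|Z|$ is at most $C|Z|-\theta\kappa_t/N$. Together with (\ref{gron}), this gives
\[
\theta\,\E\Big[1_B\int_T^{\tau\wedge T'}\kappa_t\,dt\Big]\le C\eps .
\]
Using Markov's inequality, and (\ref{gron}) with $\pi=T$ and $\pi=\tau$, we obtain
\begin{align*}
\Pp\Big(B,\ \tau=\infty,\ \int_T^{T'}\kappa_t\,dt\ge c\Big)&\le\frac{C\eps}{\theta c},\\
\Pp\Big(B,\ L\int_T^{T'}|Z_t|\,dt>\theta\Big)&\le\frac{C\eps}{\theta},\\
\Pp\big(\tau\le T',\ |Z_{T'}|>\eps'/2\big)&\le\frac{C\eta}{\eps'} .
\end{align*}
Choose $\eps$ so that the first two bounds are at most $q/4$. This choice does not involve $\eps'$, $\eta$, or $Y_T$. Given $\eps'$, choose $\eta$ so that the third bound is at most $q/4$.

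Now keep the process $h$ fixed and apply Lemma \ref{relax}(a) to $\tilde\alpha$. This gives an $A$-valued control $a$ and a solution $Y$ such that, outside an event of probability at most $q/4$,
\[
|Y_{T'}-\tilde Y_{T'}|\le\eps'/2,\qquad
\int_T^{T'}k(Y,a)\,dt\le\int_T^{T'}k(\tilde Y,\tilde\alpha)\,dt+\theta .
\]
Since $k(\tilde Y,\tilde\alpha)\le k(X,\alpha)+\theta\sup k+L|Z|$, the implication asserted in the lemma holds outside these four exceptional events. \qed

\end{document}
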